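# Separate Channels, Exponential Cost: Limits of Optimization Coordinates for Wide One-Dimensional Gaussian Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

Reparameterizing the amplitudes of a Gaussian sum can weaken their coupling to the centers. We bound how much this can achieve for $n$ one-dimensional Gaussians of common width, with arbitrary nonzero amplitudes and distinct, arbitrarily close centers in an interval of normalized radius $b$. We allow every smooth amplitude chart that retains the centers, and measure the worst Gauss–Newton condition number after optimal block preconditioning. For charts that treat color channels separately, the optimum is $\exp(\Theta(b^2))$ for $b$ between a large constant and $\sqrt n$. Mixing channels can break this barrier: with four channels and $b$ at most a small multiple of $n^{1/10}$, one fixed quaternionic measurement gives condition number $O(n^4)$. At the end of that range, separate channels cost $\exp(\Theta(n^{1/5}))$. Finally, no number of channels keeps the condition number bounded as $n$ and $b$ both grow. The exponential lower bound rests on positivity in a Plücker relation, a constraint that quaternionic measurements avoid.

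## 1 Introduction

A Gaussian representation has geometry parameters and appearance parameters. An optimizer that preconditions the two blocks separately is limited by the angle between their tangent spaces. Geometry-dependent appearance coordinates can change that angle.

*Same Function, Different Geometry* (Anonymous, 2027; henceforth SFDG) shows that Hermite measurements keep the canonical correlation of a Gaussian cluster below $\sqrt n\,b$. This is informative for narrow clusters. SFDG does not determine the best coupling over all nonlinear charts. Its lower bound for Gaussians over such charts is a correlation of about $0.28$ in a two-atom example. For a different, non-Gaussian model, it finds a four-channel quaternion chart that caps the correlation at $1/\sqrt2$. These results raise a question: *how well can any chart condition a wide Gaussian cluster, and does mixing channels help?*

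**Contributions.** We determine the order of the exponent for charts that keep channels separate. We prove that mixing four channels reduces the cost to a polynomial when $b=O(n^{1/10})$ with a small enough constant. We then show that the constant cap in SFDG's quaternion model has no Gaussian counterpart, however many channels are mixed.

## 2 Exact Coordinates and the Minimax Problem

**Model.** Let $h_0,h_1,\dots$ be the orthonormal Hermite functions of width $\sigma$, and let $H_n$ be the span of the first $n$. Put

$$\phi_x=\sum_{k\ge0}\frac{x^k}{\sqrt{k!}}\,h_k,\qquad \langle\phi_x,\phi_y\rangle=e^{xy}.$$

The unit-norm Gaussian centered at $\sqrt2\sigma x$ is $e^{-x^2/2}\phi_x$. Absorbing the scalar factor into the amplitudes gives

$$f(z,c)=\sum_{i=1}^n\phi_{z_i}\otimes c_i,\qquad c_i\in\mathbb R^p,\qquad z\in\mathcal Z=\{-b<z_1<\dots<z_n<b\}.$$

Write $S_z=\operatorname{span}\{\phi_{z_i}\}$ and $S_z^p=S_z\otimes\mathbb R^p$.

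**Charts.** A *chart* is a $C^\infty$ map $q=Q(z,c)$ such that each $Q(z,\cdot)$ is a diffeomorphism of $\mathbb R^{np}$. It is *channelwise* if it is a product of $p$ single-channel charts.

In coordinates $(z,q)$, the appearance tangent space is $S_z^p$. The geometry tangent space is spanned by the $z_i$-derivatives of $f$ at fixed $q$. Let $\rho_Q(z,c)$ be the cosine of the smallest angle between them. After optimal preconditioning within each block, the Gauss–Newton matrix has condition number $(1+\rho_Q)/(1-\rho_Q)$ (Elsner, 1984; SFDG, Eq. 70). We study

$$\kappa_{n,p}(b)=\inf_Q\ \sup_{z\in\mathcal Z,\ \text{all }c_i\ne0}\ \frac{1+\rho_Q(z,c)}{1-\rho_Q(z,c)}.\tag{1}$$

This is nondecreasing in $b$.

**Fixed measurements.** Suppose a nonzero bounded linear map $L$ into $\mathbb R^{np}$ satisfies

$$\|L\|\,\|f\|\le K\|Lf\|\qquad(f\in S_z^p,\ z\in\mathcal Z).\tag{2}$$

Then $q=Lf(z,c)$ is a chart whose geometry tangents lie in $\ker L$. Each unit vector of $S_z^p$ has distance at least $1/K$ from $\ker L$. Hence $1-\rho_Q^2\ge K^{-2}$, and the chart has condition number at most $4K^2$.

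Throughout, $\gamma$ and $C$ denote small and large positive absolute constants, which may change between occurrences.

## 3 Coordinate Limits and a Construction That Avoids Them

### 3.1 Separate channels force exponential conditioning

**Theorem 1 (channelwise barrier).** For all $n\ge1$ and $b>0$,

$$\gamma\exp\big(\gamma\min\{b^2,n\}\big)\le\kappa_{n,1}(b)\le C\exp(Cb^2).$$

Both bounds hold for every $p$ if (1) is restricted to channelwise charts. A fixed measurement achieves the upper bound.

The lower bound has three steps. A chart with uniformly bounded condition number induces a single measurement space (Appendix A). For one channel, its interpolation determinants share a sign, so a Plücker identity becomes a linear inequality for their logarithms. The volumes of the Gaussian spans violate this inequality, and only exponential ill-conditioning can absorb the discrepancy (Appendix B). Appendix C proves the upper bound.

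### 3.2 Four mixed channels give polynomial conditioning

**Theorem 2 (quaternionic escape).** If $4$ divides $p$ and $b\le\gamma n^{1/10}$, then some fixed measurement achieves

$$\kappa_{n,p}(b)\le Cn^4.$$

At $b=\gamma n^{1/10}$, Theorem 1 shows that the best channelwise chart for the same model has condition number $\exp(\Theta(n^{1/5}))$.

The idea is a dimension count. In this range only the first three power sums of the centers move $S_z$ appreciably. Singular quaternionic matrices have real codimension four, so a random measurement can avoid them over the whole family. Appendix D gives the proof.

### 3.3 No channel count gives a uniform bound

**Theorem 3 (no constant cap).** As $\min\{n,b\}\to\infty$,

$$\inf_{p\ge1}\kappa_{n,p}(b)\to\infty.$$

The proof, in Appendix E, shows that a limiting measurement space would have to be isomorphically projected onto two strictly nested subspaces.

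### 3.4 From conditioning to optimizer rates

At an exact fit, optimally tuned stationary block-gradient descent has local factor $\rho$. Scalar heavy-ball momentum has factor $\rho/(1+\sqrt{1-\rho^2})$ (SFDG, Eqs. 71 and 74). By Theorem 1, every channelwise chart has an exactly representable target at which both factors are at least $1-C\exp(-\gamma\min\{b^2,n\})$.

## 4 Scope

The lower bounds use arbitrarily small amplitudes and arbitrarily close centers, both of which SFDG's cluster theorem admits. They do not cover charts restricted by an amplitude or separation floor. They also do not cover changes of chart during optimization, joint Gauss–Newton solves, or Adam and Rprop trajectories.

Theorem 2 is a probabilistic existence result, and Theorem 3 supplies no rate. We do not know whether two or three mixed channels avoid exponential growth, or whether four do so for all $b\le\sqrt n$.

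## 5 Related Work

SFDG is the closest work. We take from it the minimax formulation, the linearization of a chart at zero amplitude (its Appendix K.5), and the suggestion that quaternionic mixing can help. Its fixed-probe lower bound (its Eq. 86) concerns an angle certificate and never exceeds $1/\sqrt2$. Measurement coordinates come from generalized interpolation (Maday & Mula, 2013).

Exponential ill-conditioning is known for particular systems, including Vandermonde and Fourier matrices (Pan, 2015; Barnett, 2020; Shah & Urschel, 2026). Theorem 1 instead optimizes over the system. Constant-sign determinants are the defining feature of Chebyshev systems (Karlin & Studden, 1966). Our three-term identity is the Hirota–Miwa equation (Miwa, 1982), and the flows on subspaces are those of Segal & Wilson (1985). Kodama & Williams (2013) relate positivity to regularity of the associated solitons.

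Mantzel & Romberg (2014) study random measurements of continuous subspace families, and Badeńska & Błaszczyk (2017) study quaternionic Gaussian measurements. Both use more measurements than the subspace dimension, which a chart cannot do. The reflection in Appendix C resembles the folding of Coifman & Meyer (1991).

## 6 Conclusion

For one-dimensional clusters with unrestricted amplitudes and separations, nonlinear channelwise coordinates do no better than fixed measurements in the order of the exponent, for large $b\le\sqrt n$. Mixing channels can change the growth from exponential to polynomial, but cannot remove it.

## References

- Anonymous. Same function, different geometry: Choosing optimization coordinates for Gaussian representations. ICLR submission, 2027.
- A. Badeńska and Ł. Błaszczyk. Quaternion Gaussian matrices satisfy the RIP. arXiv:1704.08894, 2017.
- A. H. Barnett. How exponentially ill-conditioned are contiguous submatrices of the Fourier matrix? arXiv:2004.09643, 2020.
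- R. Coifman and Y. Meyer. Remarques sur l'analyse de Fourier à fenêtre. *C. R. Acad. Sci. Paris*, 312, 1991.
- K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces I*, 2001.
- L. Elsner. A note on optimal block-scaling of matrices. *Numer. Math.*, 44, 1984.
- S. Karlin and W. Studden. *Tchebycheff Systems*. Interscience, 1966.
- Y. Kodama and L. Williams. The Deodhar decomposition of the Grassmannian and the regularity of KP solitons. *Adv. Math.*, 244, 2013.
- Y. Maday and O. Mula. A generalized empirical interpolation method. In *Analysis and Numerics of Partial Differential Equations*, 2013.
- W. Mantzel and J. Romberg. Compressed subspace matching on the continuum. arXiv:1407.5234, 2014.
- T. Miwa. On Hirota's difference equations. *Proc. Japan Acad. A*, 58, 1982.
- V. Y. Pan. How bad are Vandermonde matrices? arXiv:1504.02118, 2015.
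- G. Segal and G. Wilson. Loop groups and equations of KdV type. *Publ. Math. IHÉS*, 61, 1985.
- R. Shah and J. Urschel. On the exponential rate of the condition number of Fourier submatrices and Vandermonde matrices. arXiv:2604.15135, 2026.

# Appendix

**Conventions.** For a finite multiset $z$, the space $S_z$ is spanned by the derivatives $\partial^j\phi_x$ with $j$ below the multiplicity of $x$. These are linearly independent. The divided differences $\phi[z_1],\phi[z_1,z_2],\dots$ form a basis that depends smoothly on $z$. The multiset $z\sqcup z$ has all multiplicities doubled. The symbol $\angle$ denotes the largest principal angle.

## A Reduction to Measurement Spaces

### A.1 Every uniformly conditioned chart induces one

**Lemma A.1.** Suppose a chart has $\rho_Q\le\rho<1$ at all states in (1), and put $K=(1-\rho^2)^{-1/2}$. Fix a multiset $y$ in $(-b,b)$, and suppose the family of $n$-point multisets $z$ with $z\subset y\subset z\sqcup z$ is nonempty. Then there is an $np$-dimensional space $H$ such that, throughout this family,

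$$\cos\angle(H,S_z^p)\ge1/K.$$

If $p=1$ and $\chi_1,\dots,\chi_n$ is an orthonormal basis of $H$, then

$$\tau(z)=\det\big[\langle\chi_i,\phi[z_1,\dots,z_j]\rangle\big]_{i,j}$$

is nonzero and has one sign throughout the family.

*Proof.* **Linearization.** The geometry tangents at $(z,c)$ are

$$\xi=\sum_i\big(v_i\phi'_{z_i}\otimes c_i+\phi_{z_i}\otimes d_i\big),\qquad \sum_iv_i\,\partial_{z_i}Q+Q_c\,d=0.$$

Each satisfies $\|\xi\|\le K\operatorname{dist}(\xi,S_z^p)$. When $v$ is the $i$th unit vector, the right side is at most $K\|\phi'_{z_i}\||c_i|$. Thus $d=-Q_c^{-1}\partial_{z_i}Q$ is $O(|c_i|)$ at fixed $z$. By continuity, $\partial_{z_i}Q=0$ on $\{c_i=0\}$.

It follows that $\partial_{z_i}\partial_{c_j}Q(z,0)=0$ for $i\ne j$. The slices of $\mathcal Z$ are convex, so

$$\partial_{c_j}Q(z,0)=\psi_j(z_j)$$

for smooth maps $\psi_j:(-b,b)\to\mathbb R^{np\times p}$. Define $L_z$ on $S^p_{z\sqcup z}$ by

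$$L_z\sum_i\big(\phi'_{z_i}\otimes a_i+\phi_{z_i}\otimes d_i\big)=\sum_i\big(\psi_i'(z_i)a_i+\psi_i(z_i)d_i\big).$$

Its restriction to $S_z^p$ is invertible because $Q_c(z,0)$ is.

Take $c=\varepsilon a$ and all $v_i=1/\varepsilon$, and let $\varepsilon\to0$. The tangent inequality passes to every element of $\ker L_z$ with all $a_i\ne0$, and then to all of $\ker L_z$ by density. So the projection onto $S_z^p$ along $\ker L_z$ has norm at most $K$. Consequently, for $\lambda\in\mathbb R^{np}$,

$$\|\lambda^\top L_z\|\le K\,\big\|\lambda^\top L_z|_{S_z^p}\big\|.\tag{3}$$

**Collisions.** Set $z_i=x$ and $z_{i+1}=x+\delta$, fix the other centers, and let $\delta\downarrow0$. Replacing $\phi_{x+\delta}$ by $\phi[x,x+\delta]$ gives a basis of $S_z$ with a linearly independent limit. Hence the right side of (3) is $O(\delta^{-1})$.

The vector $\delta^{-2}(\phi_{x+\delta}-\phi_x-\delta\phi_x')\otimes a$ stays bounded. Its image under $L_z$ is

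$$\delta^{-2}\big(\psi_{i+1}(x)-\psi_i(x)+O(\delta)\big)a.$$

Therefore all $\psi_i$ equal one function $\psi$.

**Confluent configurations.** For a multiset $w$, define $\pi_w\lambda\in S_w^p$ by

$$\langle\pi_w\lambda,\partial^j\phi_x\otimes a\rangle=\lambda^\top\psi^{(j)}(x)a$$

for $j$ below the multiplicity of $x$. Divided differences show that $\pi_w\lambda$ is continuous in $w$. If $w\subset w'$, it is the orthogonal projection of $\pi_{w'}\lambda$ onto $S^p_w$. Thus (3) extends by symmetry and continuity to

$$\|\pi_{z\sqcup z}\lambda\|\le K\|\pi_z\lambda\|\qquad(z\in(-b,b)^n).\tag{4}$$

Let $D(z)=(\lambda^\top\psi[z_1,\dots,z_j])_{j\le n}$. Its nonzero partial derivatives are divided differences on submultisets of $z\sqcup z$. By (4), $|\nabla D|$ is locally bounded by a multiple of $|D|$. If $D$ vanishes anywhere, Gronwall's inequality makes it vanish on the whole cube. Evaluating at a point of $\mathcal Z$ then gives $\lambda=0$. So $\pi_z$ is injective for every $z$ in the cube.

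Put $H=\pi_y\mathbb R^{np}$. For $z\subset y\subset z\sqcup z$, inequality (4) gives $\|\pi_y\lambda\|\le K\|\pi_z\lambda\|$, which is the angle bound. For $p=1$, write $\chi_i=\pi_y\lambda_i$. Then $\tau(z)=\det[\lambda_i^\top\psi[z_1,\dots,z_j]]$. This expression is continuous and nonzero on the connected cube. ∎

For a channelwise chart, $\psi$ is block diagonal. Restricting $\lambda$ to one block gives all the conclusions for $p=1$. The lower bound in Appendix B therefore applies to channelwise charts for every $p$.

### A.2 Gaussian spans as graphs

For $j\ge-n$, put $w_j=\sqrt{n!\,n^j/(n+j)!}$. Then

$$e^{-j^2/(2n)}\le w_j\le1.\tag{5}$$

Indeed, $w_j^{-2}=\prod_{i=1}^j(1+i/n)$ for $j\ge0$. For negative indices, use $w_{-k}^2=\prod_{i<k}(1-i/n)$ and $-\int_0^s\log(1-x)\,dx\le s^2$.

Represent $\sum_jx_jw_jh_{n+j}$ by the series $\sum_jx_j\zeta^j$. The vector $\phi_x$ becomes a multiple of $\zeta^{-n}/(1-x\zeta/\sqrt n)$. By partial fractions and continuity, $S_z$ becomes $g_z\operatorname{span}\{\zeta^{-1},\dots,\zeta^{-n}\}$, where

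$$g_z(\zeta)=\prod_i\Big(1-\frac{z_i\zeta}{\sqrt n}\Big)^{-1}=\exp\sum_{k\ge1}t_k\zeta^k,\qquad t_k=\frac{\sum_iz_i^k}{k\,n^{k/2}}.$$

Let $\ell^2$ be the square-summable Laurent series, and let $P_-$ project onto the span $\ell^2_-$ of negative powers. The series $gP_-(g^{-1}\zeta^{-k})$ has negative part $\zeta^{-k}$. Its coefficient at $\zeta^j$ is

$$T_{jk}=\sum_{l=1}^k[g]_{j+l}\,[g^{-1}]_{k-l}\qquad(j\ge0,\ k\ge1),\tag{6}$$

where brackets denote Taylor coefficients. If $g^{\pm1}$ are analytic on the closed unit disk, $g\ell^2_-$ is therefore the graph of $T$ over $\ell^2_-$. Likewise, for every $z$, the space $S_z$ is the graph over $H_n$ of

$$\widehat T_{jk}=w_jT_{jk}/w_{-k}\qquad(k\le n),$$

in Hermite coordinates. Set $\widehat T_{jk}=0$ for $k>n$.

Suppose $|z_i|\le r\le\sqrt n/15$. On $|\zeta|\le e^2$,

$$|\log g_z|\le\Lambda:=8|t_1|+55r^2\le12r\sqrt n.$$

Cauchy's estimate gives $|T_{jk}|\le ke^{2\Lambda-2(j+k)}$. Since $k\le e^{k/2}$ and $1/w_{-k}\le e^{k/2}$,

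$$|\widehat T_{jk}|\le e^{k/2}|T_{jk}|\le e^{2\Lambda-j-k}.\tag{7}$$

## B The Exponential Lower Bound

By monotonicity and $\kappa\ge1$, it suffices to treat $1\le b\le\gamma\sqrt n$. In particular, $n$ is large.

### B.1 Two volume estimates

Let $\Gamma(z)$ be the Gram determinant of the divided-difference basis of $S_z$. Let $m$ and $v$ be the mean and variance of $z\in[-b,b]^n$.

**Lemma B.1.** $\ \log(\Gamma(z)/\Gamma(0))=nm^2+v^2/2+O(1+b^6/n)$.

*Proof.* For distinct centers, $\Gamma(z)=\det[e^{z_iz_j}]/\prod_{i<j}(z_j-z_i)^2$. Centering $z$ divides this by $e^{nm^2}$. We may therefore assume $m=0$ and $|z_i|\le2b$, so that $\Lambda=220b^2$.

The projection of the divided-difference basis to $H_n$ is triangular, with diagonal independent of $z$. Hence

$$\Gamma(z)/\Gamma(0)=\det(I+\widehat T^\top\widehat T).$$

Repeat this calculation with the vectors $((z_i/\sqrt n)^k)_{k\ge0}$, and restrict $T$ to $k\le n$. Cauchy's determinant gives

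$$\log\det(I+T^\top T)=-\sum_{i,j}\log\Big(1-\frac{z_iz_j}n\Big)=\sum_kkt_k^2=\frac{v^2}2+O(b^6/n).$$

Truncate both matrices to $j,k\le M=\lceil2\Lambda\rceil\le n$. By (7), each changes by $O(1)$ in trace norm. The function $X\mapsto\log\det(I+X^\top X)$ is 1-Lipschitz in that norm. By (5), corresponding singular values of the two truncations differ by a factor of at most $e^{M^2/(2n)}$. There are at most $M$ of them, so the two logarithms differ by at most $M^3/n=O(b^6/n)$. ∎

For an $n$-dimensional space $H$, put $E(z)=\log(|\tau(z)|/\sqrt{\Gamma(z)})$. This is the logarithm of the absolute determinant of the orthogonal projection $H\to S_z$.

**Lemma B.2.** Suppose $\cos\angle(H,S_z)$ and $\cos\angle(H,S_{z'})$ are at least $1/K$. If $z,z'\in[-b,b]^n$ have the same mean, or share $n-1$ points, then

$$|E(z)-E(z')|\le C(b^2+\log2K)\log2K.$$

*Proof.* Write $H$ as the graph of $G:S_z\to S_z^\perp$, so that $\|G\|\le K$. Let $P'$ project onto $S_{z'}$. Let $s_1\ge s_2\ge\cdots$ be the sines of the principal angles between the two spans. Weyl's singular-value inequality gives

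$$e^{E(z')-E(z)}=|\det(P'|_{S_z}+P'G)|\le\prod_i(1+Ks_i).$$

If $n-1$ points are shared, only $s_1$ can be nonzero.

If the means agree, translate both configurations to mean zero. Translation is unitary, so the $s_i$ are unchanged. They are bounded by the singular values of the difference of the two graph matrices. Deleting its first $i-1$ columns and using (7) gives $s_i\le3e^{2\Lambda-i}$, with $\Lambda=220b^2$. The first $2\Lambda+\log3K$ factors are each at most $2K$, and the rest have bounded product. Finally, exchange $z$ and $z'$. ∎

### B.2 A linear inequality from positivity

Put $\alpha=b/4$ and $(x_1,x_2,x_3,x_4)=\alpha(-3,-1,1,3)$. Identify $\mathbf n\in\mathbb N^4$ with the multiset having $n_i$ copies of $x_i$, and define

$$\mathcal W=\Big\{\mathbf n:\ \sum_in_i=n,\ \ n/5\le n_i\le2n/5\Big\}.$$

Let $y$ have $\lfloor2n/5\rfloor$ copies of each site. Then $\mathbf n\subset y\subset\mathbf n\sqcup\mathbf n$ on $\mathcal W$. Given a chart with finite worst condition number, take $K,H,\tau$ from Lemma A.1 with $\rho=\sup\rho_Q$.

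For $\mathbf k$ of sum $n-2$, let a subscript $ij$ denote evaluation at $\mathbf k+\mathbf e_i+\mathbf e_j$. The function $\tau$ is symmetric in the centers. By the divided-difference recursion, $(x_j-x_i)\tau_{ij}$ is a determinant with $n-2$ columns depending only on $\mathbf k$. Its last two columns come from $\phi[\mathbf k,x_i]$ and $\phi[\mathbf k,x_j]$. The three-term Plücker relation therefore reads

$$\tau_{13}\tau_{24}=\tfrac14\,\tau_{12}\tau_{34}+\tfrac34\,\tau_{14}\tau_{23}.$$

All three products are positive when the six points lie in $\mathcal W$. By concavity of the logarithm, $F=\log|\tau|$ satisfies

$$\Box F:=4(F_{13}+F_{24})-(F_{12}+F_{34})-3(F_{14}+F_{23})\ge0.\tag{8}$$

### B.3 Averaging the inequality

Put

$$\Omega=(b^2+\log2K)\log2K+b^6/n.$$

For each attained mean $m$, let $\eta(m)$ be the value of $E$ at one point of $\mathcal W$ with that mean. Since $F=\frac12\log\Gamma+E$, Lemmas B.1 and B.2 give

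$$F=\text{const}+\tfrac12nm^2+\tfrac14v^2+\eta(m)+R,\qquad|R|\le C\Omega.\tag{9}$$

Let $\nabla$ be the lattice difference along $\mathbf e_2-\mathbf e_1$. Both cases of Lemma B.2 together give $|\nabla\eta(m)|\le C\Omega$ within $\mathcal W$.

Fix a smooth $\beta\ge0$ supported in $[0.22,0.28]^4$ and positive at the center. Define

$$\langle G\rangle=n^{-3}\sum_{k_1+\dots+k_4=n-2}\beta(\mathbf k/n)\,G(\mathbf k).$$

For large $n$ we have $\langle1\rangle\ge\gamma$, and all points used below lie in $\mathcal W$. We estimate the terms of (9) in turn.

**The remainder.** The operator $\Box$ annihilates affine functions on $\mathbb Z^4$. By Taylor's theorem, its adjoint sends $\beta(\cdot/n)$ to a function of size $O(n^{-2})$. Hence $\langle\Box R\rangle=O(\Omega/n^2)$.

**Functions of the mean.** On such functions the coefficients in (8) combine to $-1,4,-6,4,-1$. Thus $\Box$ equals $-\nabla^4$, evaluated at $\mathbf k+\mathbf e_1+\mathbf e_2$. It annihilates $m^2$. Summing by parts twice gives $\langle\Box\eta(m)\rangle=O(\Omega/n^2)$.

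**The variance.** Write $v=s-m^2$, where $s=\sum_in_ix_i^2/n$. In the $(m,s)$ plane, the three pairs in (8) share a midpoint. Their displacements from it are, in order,

$$(\pm2\alpha/n,\,0),\qquad(\pm4\alpha/n,\,0),\qquad(0,\,\pm8\alpha^2/n).$$

So $\Box$ is minus a fourth difference in $m$, minus three times a second difference in $s$. This gives exactly

$$\Box(v^2/4)=-96\alpha^4(n^{-2}+n^{-4}).$$

Averaging (8) now yields $b^4\le C\Omega$. The term $b^6/n$ is absorbed because $b\le\gamma\sqrt n$, leaving

$$b^4\le C(b^2+\log2K)\log2K.$$

Hence $\log2K\ge\gamma b^2$. The chart's worst condition number is $(1+\rho)^2K^2\ge K^2$, which proves the lower bound in Theorem 1. ∎

## C A Matching Fixed Measurement

We may assume $b\ge1$. We construct a single-channel measurement and apply it to each channel.

**The case $b\ge\gamma\sqrt n$.** On $|\zeta|=\sqrt n/(2b)$ we have $|g_z^{\pm1}|\le2^n$. Also $w_j/w_{-k}\le\sqrt{n^{j+k}/(j+k)!}$. By (6),

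$$|\widehat T_{jk}|\le n4^n\frac{(2b)^{j+k}}{\sqrt{(j+k)!}},\qquad\|\widehat T\|^2\le n^316^ne^{4b^2}.$$

Projection onto $H_n$ satisfies (2) with $K\le e^{Cb^2}$.

**The case $b\le\gamma\sqrt n$.** For $X\in\ell^2$, put $\widetilde X(\zeta)=X(-1/\zeta)$ and $JX=P_-(X-\widetilde X)$. Then $J$ is a projection onto $\ell^2_-$ with norm $\sqrt2$ and kernel $\{X=\widetilde X\}$.

Let $G=g_z\widetilde g_z$. Multiplication by $G^{\pm1}$ preserves $\ker J$, and $G\ell^2_-=g_z\ell^2_-$. At $\zeta=e^{i\theta}$, with $\epsilon_l=z_l/\sqrt n$,

$$|G|^{-2}=\prod_l\big((1-\epsilon_l^2)^2+4\epsilon_l^2\sin^2\theta\big).$$

Thus $\|G\|_\infty\|G^{-1}\|_\infty\le e^{3b^2}$. Every $X\in g_z\ell^2_-$ satisfies $X=GJG^{-1}JX$, so

$$\|X\|\le\sqrt2\,e^{3b^2}\|JX\|.\tag{10}$$

Now identify $h_{n+j}$ isometrically with $\zeta^j$. Take $M=\lceil C_1b\sqrt n\rceil$, with $C_1$ large and then $\gamma$ small enough that $M\le n$. Let $W$ be diagonal, with entries $w_j$ for $|j|\le M$ and $1$ elsewhere. Let $Lf$ consist of coefficients $-n,\dots,-1$ of $JW^{-1}f$. Then

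$$\|L\|\le\sqrt2\,e^{M^2/(2n)}\le\sqrt2\,e^{M/2}.$$

For a unit vector $f=x+\widehat Tx\in S_z$, put $X=(I+T)W^{-1}x\in g_z\ell^2_-$. The matrices $\widehat T$ and $WTW^{-1}$ agree for $j,k\le M$. By (7), both $f-WX$ and the part of $JX$ below index $-n$ have norm $O(e^{2\Lambda-M})$. Using (10) and $\|W\|\le1$,

$$1\le\sqrt2\,e^{3b^2}\|Lf\|+O\big(e^{3b^2+2\Lambda-M/2}\big).$$

Since $\Lambda\le12b\sqrt n$, the last term is at most $1/2$ for large $C_1$. So (2) holds with $K\le4e^{3b^2+M^2/(2n)}\le e^{Cb^2}$. This completes Theorem 1. ∎

## D The Quaternionic Construction

It suffices to treat $p=4$, identify $\mathbb R^4$ with the quaternions $\mathbb H$, and take $b=\gamma_0n^{1/10}$. We choose $\gamma_0$ small below. Appendix C handles bounded $n$, so assume $n$ is large. Put $\eta=n^{-3/5}$.

### D.1 A three-parameter covering

On $H_{2n}$, define $Zh_k=\sqrt{n/(k+1)}\,h_{k+1}$ for $\lceil n/2\rceil\le k\le2n-2$, and $Zh_k=0$ otherwise. Then $Z$ is nilpotent and $\|Z\|\le\sqrt2$. On those indices it is multiplication by $\zeta$ in the series representation of Appendix A.2.

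Consequently $\Sigma_z=g_z(Z)H_n$ is the graph of $\widehat T$ with the entries having $k>\lfloor n/2\rfloor$ or $j\ge n$ deleted. By (7),

$$\sin\angle(S_z,\Sigma_z)\le Ce^{24b\sqrt n-n/2}\le e^{-n/3}.\tag{11}$$

We have $\sum_{k\ge4}6^k|t_k|\le Cb^4/n\le\eta/8$ when $\gamma_0$ is small. Partition the configurations according to cubes of side $\eta/1100$ in $(t_1,t_2,t_3)$. Any $z,z'$ in one cell satisfy

$$\sum_k6^k|t_k(z')-t_k(z)|\le\eta/2.\tag{12}$$

The three coordinates are bounded by $\gamma_0n^{3/5}$, $\gamma_0^2n^{1/5}$ and $\gamma_0^3n^{-1/5}$. There are therefore at most $C\gamma_0^6\eta^{-4}$ cells, with $C$ independent of $\gamma_0$.

### D.2 Motion within a cell

Fix a representative $z$. Apply Gram–Schmidt to $g_z(Z)h_0,\dots,g_z(Z)h_{2n-1}$, obtaining a real orthonormal basis $f_{-n},\dots,f_{n-1}$. The negative indices span $\Sigma_z$. Since $Z$ commutes with $g_z(Z)$,

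$$Zf_j\in\operatorname{span}\{f_i:i\le j+1\}.$$

For $z'$ in the cell, $\Sigma_{z'}=R\Sigma_z$, where

$$R=g_{z'}(Z)g_z(Z)^{-1}=I+\sum_{k\ge1}r_kZ^k.$$

By (12), $\sum6^k|r_k|\le e^{\eta/2}-1\le\eta$. In the new basis, $(Z^k)_{ij}$ vanishes for $k<i-j$ and is at most $2^{k/2}$ in modulus. Hence

$$|(R-I)_{ij}|\le\eta\,4^{-\max\{i-j,0\}}.$$

Let $D$ be the block of $R$ with $i,j<0$, and $X$ the block with $i\ge0>j$. Put $U=\operatorname{diag}(2^{-i})_{i\ge0}$ and $V=\operatorname{diag}(2^j)_{j<0}$. The entries of $VDV^{-1}-I$ and of $U^{-1}XV^{-1}$ are at most $\eta2^{-|i-j|}$. Their norms are therefore at most $3\eta$ and $2\eta/3$, respectively.

For $\eta\le1/9$, it follows that $\Sigma_{z'}$ is the graph over $\Sigma_z$ of

$$XD^{-1}=UYV,\qquad\|Y\|\le\eta.\tag{13}$$

### D.3 A random measurement works on every cell

Let $L$ be an $n\times2n$ quaternionic matrix whose real coordinates are independent standard normals. It acts on $H_{2n}\otimes\mathbb H$ by left multiplication and vanishes on the orthogonal complement. In the basis of Appendix D.2, $L=[A,B]$ with independent square Gaussian blocks.

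Row $j$ of $A^{-1}$ has norm equal to the reciprocal distance from column $j$ of $A$ to the right $\mathbb H$-span of the other columns. This norm is distributed as $1/|\xi|$, for $\xi$ standard normal in $\mathbb R^4$. Each entry of $A^{-1}B$ has modulus distributed as $|\xi'|/|\xi|$, with $\xi'$ an independent copy. Both variables exceed $u$ with probability at most $Cu^{-4}$.

Put $s=1/(3\eta)$ and $\mu_j=\min\{2^{|j|/2},n^{1/4}\}$, so that $\sum_{j=-n}^{-1}\mu_j^{-4}\le2$. Outside an event of probability $C\eta^4$, for all $j<0\le i$,

$$\|\mathrm{row}_j(A^{-1})\|\le s\mu_j,\qquad|(A^{-1}B)_{ji}|\le s\mu_j2^{i/2}.$$

Summing squares gives

$$\|VA^{-1}\|\le s,\qquad\|VA^{-1}BU\|\le\sqrt2\,s,$$

$$\|A^{-1}\|\le sn^{3/4},\qquad\|A^{-1}BU\|\le\sqrt2\,sn^{3/4}.$$

For every $Y$ in (13) we then have $\|YVA^{-1}BU\|<1/2$. The identity

$$(A+BUYV)^{-1}=A^{-1}-A^{-1}BU\,(I+YVA^{-1}BU)^{-1}\,YVA^{-1}$$

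bounds this inverse by $2sn^{3/4}\le n^{27/20}$. Thus $\|Lf\|\ge\frac12n^{-27/20}\|f\|$ on $\Sigma_{z'}\otimes\mathbb H$, simultaneously for all $z'$ in the cell.

A union bound over cells gives failure probability at most $C\gamma_0^6$, which is below $1/2$ for small $\gamma_0$. A real standard Gaussian $n\times2n$ matrix has expected norm at most $\sqrt n+\sqrt{2n}$ (Davidson & Szarek, 2001). Hence $\|L\|\le C\sqrt n$ with probability at least $3/4$.

Choose $L$ with both properties. By (11), it satisfies (2) with $K\le Cn^{37/20}$. Then $4K^2\le Cn^4$, proving Theorem 2. ∎

## E The Obstruction for Arbitrarily Many Channels

Suppose Theorem 3 fails. By monotonicity there is $\rho<1$ such that, for every fixed $b$, charts with $\rho_Q\le\rho$ exist for arbitrarily large $n$ and suitable $p$. Put $\rho'=(1+\rho)/2$.

On $L^2$ of the unit circle, define for $t\in\mathbb R^2$

$$\vartheta_t=2t_1\sin\theta+2t_2\sin2\theta,\qquad P_t=e^{i\vartheta_t}P_-e^{-i\vartheta_t}.$$

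The range of $P_t$ is $e^{t_1\zeta+t_2\zeta^2}\ell^2_-$.

**Finite windows.** We claim that for each integer $r$ there are $p_r$ and an orthogonal projection $\Pi_r$ on $L^2\otimes\mathbb C^{p_r}$ with

$$\|\Pi_r-P_t\otimes I\|\le\rho'\qquad(|t|\le r).\tag{14}$$

Use the sites and window of Appendix B.2, with $b$ fixed so that $\alpha^2\ge3r$. Lemma A.1 supplies $H$ with $\sin\angle(H,S^p_{\mathbf n})\le\rho$ on $\mathcal W$. Here

$$t_1(\mathbf n)=\frac{\alpha\,(3(n_4-n_1)+n_3-n_2)}{\sqrt n},\qquad t_2(\mathbf n)=\alpha^2\Big(\frac12+\frac{4(n_1+n_4)}n\Big).$$

Put $t^*=(0,5\alpha^2/2)$. Every $t^*+t$ with $|t|\le r$ is attained on $\mathcal W$ up to $O_r(n^{-1/2})$: first choose $n_1+n_4$, then $n_4-n_1$, keeping $|n_3-n_2|\le1$. The terms of $\log g_z$ of degree at least three are $O_r(n^{-1/2})$ on $|\zeta|\le e^2$.

Along these configurations $\Lambda$ stays bounded, and each $w_j\to1$. By (6), (7) and dominated convergence, $\widehat T$ converges in norm to the graph matrix of $\operatorname{ran}P_{t^*+t}$, uniformly in $|t|\le r$. Identify $h_{n+j}$ with $\zeta^j$, and adjoin all modes below $-n$ to both $H$ and $S^p_{\mathbf n}$. For large $n$, complexifying and conjugating by $e^{-i\vartheta_{t^*}}$ gives (14).

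**One projection for all parameters.** Take the Hilbert-space ultraproduct of the spaces $L^2\otimes\mathbb C^{p_r}$ along a nonprincipal ultrafilter. It carries the projection $\Pi=(\Pi_r)$ and the representation $\pi(X)=(X\otimes I)_r$. By (14), $\|\Pi-\pi(P_t)\|\le\rho'$ for every $t$.

Let $\mathcal E\ne0$ be the ultraproduct of the spaces $\mathbb C^{p_r}$. The subspace $L^2\otimes\mathcal E$ reduces $\pi$, and $\pi(X)=X\otimes I$ there. It contains the range of $\pi(X)$ for every finite-rank $X$, so compact operators act as zero on its complement. Each $P_t-P_0$ is compact, because $P_-$ has compact commutator with a continuous multiplier. Therefore

$$\pi(P_t)=(P_t\otimes I)\oplus P_\infty,$$

with $P_\infty$ independent of $t$.

**Two nested limits.** Fix $d\ne0$, and let $f$ be smooth with compact support in $\{\vartheta_d'>0\}$. One integration by parts bounds the $k$th Fourier coefficient of $e^{-is\vartheta_d}f$ by $O(1/(s+k))$ for $k\ge0$. Thus $P_{sd}f\to f$ as $s\to\infty$. Similarly, $P_{sd}f\to0$ when $f$ is supported in $\{\vartheta_d'<0\}$. So $P_{sd}$ converges strongly to multiplication by the indicator of $\{\vartheta_d'>0\}$.

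For $d=(1,0)$, this set is $\{\cos\theta>0\}$. For $d=(7,1)$,

$$\vartheta_d'=2(4\cos\theta-1)(\cos\theta+2),$$

and the set is $\{\cos\theta>1/4\}$. Norm bounds survive strong limits. Hence there are projections $P'\le P$, with $P'\ne P$, both at distance at most $\rho'<1$ from $\Pi$.

Since $\|P-\Pi\|<1$, the projection $P$ maps $\operatorname{ran}\Pi$ onto $\operatorname{ran}P$. Choose $x\in\operatorname{ran}\Pi$ with $0\ne Px\in\operatorname{ran}(P-P')$. Then $P'x=0$, so $\|(\Pi-P')x\|=\|x\|$. This contradicts $\|\Pi-P'\|<1$ and proves Theorem 3. ∎
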